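# A SHARP SEPARATION THRESHOLD AND OPTIMAL ERROR BOUNDS FOR SPECTRAL CLUSTERING OF SPHERICAL GAUSSIAN MIXTURES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The most basic form of spectral clustering combines a Gaussian kernel, the unnormalized graph Laplacian and k-means. We determine when it succeeds on $N$ samples from a spherical Gaussian mixture in any dimension $F$. For a common variance $\sigma^2$, the critical squared separation is $\sigma^2Q$, where $Q-F\log(1+Q/F)=2\log N$. Above it, an explicit scaling parameter gives the optimal error exponent, and for equal weights the Bayes error up to a factor $1+o(1)$. If all separations lie below it, no scaling parameter does better than putting all samples in one cluster. The upper bound also covers unequal variances. To prove it, we first bound the distortion through the connectivity of each cluster, and then locate every projected point. For the lower bound, we show that cutting off an outlier is cheaper than separating two components.

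***Index Terms***— Spectral clustering, Gaussian mixture models, Sharp thresholds, Bayes error

## 1. INTRODUCTION

Spectral clustering embeds a dataset by eigenvectors of a similarity graph and then applies k-means. From $\mathbf V=[\mathbf v_1,\dots,\mathbf v_N]\in\mathbb R^{F\times N}$ it computes a projected matrix $\hat{\mathbf V}=[\hat{\mathbf v}_1,\dots,\hat{\mathbf v}_N]\in\mathbb R^{K\times N}$, described in Section 2.1. A partition $\mathscr C=\{\mathscr C_1,\dots,\mathscr C_K\}$ of the indices has *distortion*

$$\mathcal D(\hat{\mathbf V},\mathscr C):=\sum_{k=1}^K\sum_{i\in\mathscr C_k}\|\hat{\mathbf v}_i-\hat{\mathbf c}_k\|^2,$$

where $\hat{\mathbf c}_k$ is the mean of the $k$-th cell. Any minimizer $\mathscr C^{\rm opt}$ is called an *optimal clustering*.

We take the samples to be independent draws from a spherical Gaussian mixture model (GMM) with $K\ge2$ components. The label $z_i$ equals $k$ with probability $w_k>0$, and in that case $\mathbf v_i\sim\mathcal N(\mathbf u_k,\sigma_k^2\mathbf I)$. From now on $\mathscr C_k=\{i:z_i=k\}$ is the correct target clustering. Liu [1] stated an upper bound on the distance between $\mathscr C$ and $\mathscr C^{\rm opt}$. We ask how much separation such a bound needs, and how small the error then is.

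### 1.1. Main Contributions

Let $Q$ be the positive solution of

$$Q-F\log(1+Q/F)=2\log N. \tag{1}$$

Then $Q\sim2\log N$ if $F\ll\log N$, and $Q\sim2\sqrt{F\log N}$ if $F\gg\log N$.

We prove a non-asymptotic error bound that holds once the squared separation exceeds $(1+\epsilon)\sigma^2Q$ (Theorem 2). It decays exponentially in the separation, whereas the bound of [1] decays polynomially. For equal weights and variances, the error is asymptotic to the Bayes error (Corollary 3).

We also prove that the threshold is sharp, including its constant (Theorem 4). For equal variances and equidistant means, this holds even if the scaling parameter is chosen after seeing the data and the labels. It follows that the main theorem of [1], whose separation condition does not involve $N$, is false as stated (Remark 2).

### 1.2. Notations

We write $\ell=\log N$, $n_k=|\mathscr C_k|$, $\sigma=\max_k\sigma_k$, $\Delta_{km}=\|\mathbf u_k-\mathbf u_m\|$ and $q_{ij}=\|\mathbf v_i-\mathbf v_j\|^2$. The extreme weights are $w_{\min}$ and $w_{\max}$. The norm $\|\cdot\|$ is Euclidean or spectral, $\mathbf e$ is the all-ones vector, and $\mathbf e_k$ is a standard basis vector. $\bar\Phi$ is the standard normal tail function. "W.h.p." means with probability tending to one. The positive constants $C,c$ may change from line to line.

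## 2. RELATED WORK

### 2.1. Spectral Clustering

For a scaling parameter $\phi>0$, let $a_{ij}=e^{-\phi q_{ij}}$ and $d_i=\sum_{j\ne i}a_{ij}$. The unnormalized Laplacian $\mathbf L$ has diagonal entries $d_i$ and off-diagonal entries $-a_{ij}$, so that $\mathbf x^T\mathbf L\mathbf x=\sum_{i<j}a_{ij}(x_i-x_j)^2$ [2]. The rows of $\hat{\mathbf V}$ are orthonormal eigenvectors for its $K$ smallest eigenvalues, which we collect in a diagonal matrix $\mathbf\Lambda$. Ky Fan's principle gives

$$\sum_{i<j}a_{ij}\|\hat{\mathbf v}_i-\hat{\mathbf v}_j\|^2=\operatorname{tr}\mathbf\Lambda\le\operatorname{tr}(\mathbf H^T\mathbf L\mathbf H) \tag{2}$$

for every $\mathbf H\in\mathbb R^{N\times K}$ with orthonormal columns. If the columns of $\bar{\mathbf H}$ are the normalized indicator vectors of a partition, its distortion is $K-\|\hat{\mathbf V}\bar{\mathbf H}\|_{\rm F}^2$.

### 2.2. The ME Distance and Earlier Error Bounds

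The misclassification error distance $\mathrm d_{\rm ME}$ is the fraction of indices on which two clusterings disagree, minimized over relabelings [3].

Apart from [1], the closest results on the unnormalized Laplacian are the following. Von Luxburg, Belkin and Bousquet [4] showed, on compact domains, that the method can fail when the relevant eigenvalues reach the range of the degrees. Our lower bound quantifies this mechanism. Boedihardjo, Deng and Strohmer [5], building on [6], proved exact recovery when the weight leaving the cluster at every vertex is smaller, by a factor of order $\log N$, than the algebraic connectivity of every cluster.

For normalized Laplacians and kernel matrices, Schiebinger, Wainwright and Yu [7] related the embedding to kernel-smoothed component densities. Polynomial error bounds appear in [8, 9], and sufficient conditions for exact recovery in [10]. To our knowledge, none of these works gives a sharp threshold or the optimal error.

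The optimal exponent is known for a different algorithm, which uses the singular vectors of the data matrix [11–13]. That algorithm works at smaller separations. Theorem 4 shows that the Laplacian method cannot.

Several of our tools are borrowed. Bounding the distortion by cuts and connectivity is in the spirit of [6, 14]. The eigenvalue equation of $\mathbf L$ was used for entrywise bounds in block models in [15]. Bounding Dirichlet forms along paths follows [16], and merge-and-split comparisons are standard for k-means.

### 2.3. Gaussian Estimates

The following facts are standard.

**Lemma 1** *(i) $2\ell\le Q^2/(F+Q)\le4\ell$. In particular $Q\ge2\ell$ and $Q\ge\sqrt F$.*

*(ii) For $\theta\ge1$, $\mathbb P(\chi_F^2\ge F+\theta Q)\le N^{-\theta}$. For $0<\theta<1$,*
$$\mathbb P(F+\theta Q\le\chi_F^2\le F+Q)\ge c(1-\theta)N^{-(1+\theta)/2}.$$

*(iii) If $X\sim\mathcal N(\mathbf u,s\mathbf I)$, $r=\mathbb E\|X\|^2$ and $\psi>0$, then*
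$$e^{-\psi r}\le\mathbb Ee^{-\psi\|X\|^2}=(1+2\psi s)^{-F/2}e^{-\psi\|\mathbf u\|^2/(1+2\psi s)}\le e^{-\psi r/(1+2\psi s)}.$$

*(iv) Let $f$ be a quadratic polynomial of a standard Gaussian vector, whose quadratic part has spectral norm $b$. For $x>0$, with probability at least $1-4e^{-x}$, we have $|f-\mathbb Ef|\le C(\sqrt{x\operatorname{Var}f}+bx)$.*

**Proof** Part (i) follows from $\frac{x^2}{2(1+x)}\le x-\log(1+x)\le\frac{x^2}{1+x}$.

For (ii), the function $I(x)=\frac12(x-F\log(1+x/F))$ is convex, with $I(0)=0$ and $I(Q)=\ell$. The first claim is therefore Chernoff's bound. By Stirling's formula, the $\chi^2_F$ density at $F+x$ is at least $c\sqrt Fe^{-I(x)}/(F+x)$. Integrate over $\theta Q\le x\le(1+\theta)Q/2$ and use $Q\sqrt F\ge(F+Q)/2$.

Part (iii) is a Gaussian integral together with $x/(1+x)\le\log(1+x)\le x$. Part (iv) is the Hanson–Wright inequality [17] plus the Gaussian tail bound for the linear part. ∎

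## 3. THE MAIN THEOREMS

Define
$$G:=\min_{k\ne m}\{\Delta_{km}^2+F(\sigma_k^2+\sigma_m^2-2\sigma^2)\},\qquad G_{km}:=\Delta_{km}^2+F(\sigma_m^2-\sigma_k^2).$$
Then $G_{km}\ge G$ for $k\ne m$. For equal variances, $G$ is the smallest squared distance between two means. Put $\beta:=\phi\sigma^2Q$ and
$$g_k(\mathbf v):=(1+2\phi\sigma_k^2)^{-F/2}\exp\Big(-\frac{\phi\|\mathbf v-\mathbf u_k\|^2}{1+2\phi\sigma_k^2}\Big),\qquad\pi_k:=\frac{w_kg_k}{\sum_mw_mg_m}.$$
Thus $\pi_k$ is the posterior probability of label $k$ in the GMM whose variances are increased by $1/(2\phi)$.

**Theorem 2** *There are absolute constants $C_0,c_0>0$ with the following property. Let $0<\epsilon\le1$, and suppose that*
$$G\ge(1+\epsilon)\sigma^2Q,\qquad\frac{C_0}{\epsilon}\log\frac2{w_{\min}}\le\beta\le c_0\epsilon\ell. \tag{3}$$
*Put $\delta=e^{-\epsilon\beta/16}$. With probability at least $1-\delta$, every optimal clustering can be labeled so that*
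$$\frac{2\pi_k(\mathbf v_i)-1}{w_k}\ge\max_m\frac{2\pi_m(\mathbf v_i)-1}{w_m}-\delta\quad\text{for all }k\text{ and all }i\in\mathscr C_k^{\rm opt}. \tag{4}$$
*Moreover, let $\eta=2\beta/\ell+2\beta^{-1}\log(2/w_{\min})$. For every $\xi\in(0,1)$, with probability at least $1-\delta-\xi$,*
$$\mathrm d_{\rm ME}(\mathscr C,\mathscr C^{\rm opt})\le\frac1\xi\sum_k\sum_{m\ne k}w_k\,\bar\Phi\Big(\frac{(1-\eta)G_{km}}{2\sigma_k\Delta_{km}}\Big). \tag{5}$$

The dimension is unrestricted, and $K$ and $1/w_{\min}$ may grow like a small power of $N$. In the next two results $K$, the weights and $\epsilon$ are fixed as $N\to\infty$. All other parameters may depend on $N$.

**Corollary 3** *Let the variances be equal, and let $\Delta=\min_{k\ne m}\Delta_{km}$ satisfy $\Delta^2\ge(1+\epsilon)\sigma^2Q$. Suppose $\sqrt\ell\le\beta=o(\ell)$, as holds for $\phi=\sigma^{-2}(F+\ell)^{-1/2}$.*

*(a) W.h.p., $\mathrm d_{\rm ME}(\mathscr C,\mathscr C^{\rm opt})\le\exp\big(-(1-o(1))\Delta^2/(8\sigma^2)\big)$.*

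*(b) Let the weights also be equal, and let $R_*$ be the error probability of the Bayes classifier that knows all parameters. If $NR_*\to\infty$, then $\mathrm d_{\rm ME}(\mathscr C,\mathscr C^{\rm opt})/R_*\to1$ in probability. If $NR_*=O(1)$, then w.h.p. $\mathscr C^{\rm opt}$ is exactly the partition given by the Bayes classifier.*

**Theorem 4** *Let $0<\epsilon\le1/2$. Each bound below holds w.h.p., simultaneously for all indicated $\phi$ and all optimal clusterings.*

*(a) If the variances are equal and $\Delta_{km}^2\le(1-\epsilon)\sigma^2Q$ for all $k,m$, then*
$$\mathrm d_{\rm ME}(\mathscr C,\mathscr C^{\rm opt})\ge1-w_{\max}-o(1)\quad\text{for all }\phi>0.$$

*(b) If the variances are equal and $G\le(1-\epsilon)\sigma^2Q$, then $\mathrm d_{\rm ME}(\mathscr C,\mathscr C^{\rm opt})\ge w_{\min}-o(1)$ for all $\beta\ge\sqrt\ell$.*

*(c) For arbitrary variances, if $F\ge K$ and $G\le(1-\epsilon)\sigma^2Q$, the bound in (b) holds for $\sqrt\ell\le\beta\le\epsilon\ell/16$.*

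**Remark 1** *For equal variances and equidistant means, the special case treated in [1], the transition is all-or-nothing. In fixed dimension, the error drops from the trivial level $1-w_{\max}$ to at most $N^{-1/4}$ as $\Delta^2$ crosses $2\sigma^2\log N$.*

*Exact recovery holds once $\Delta^2\ge(1+\epsilon)\sigma^2\max\{8\ell,Q\}$. For balanced mixtures with $F=o(N\ell)$, the information-theoretic threshold is $8\sigma^2\ell$ [18, 19]. The algorithm therefore attains that threshold precisely when $F\le(x_*+o(1))\log N$, where $x_*\approx10.9$ solves $x\log(1+8/x)=6$.*

**Remark 2** *Take $K=2$, $w_1=w_2=\xi=1/2$, $F=\phi=1$ and $\Delta_{12}=2$. As $\sigma\to0$, the hypotheses of [1, Theorem 2] hold and its bound tends to zero. Fix $\sigma$ so that this bound is below $0.1$. It is claimed with probability at least $1/2-o(1)$ as $N\to\infty$, whereas Theorem 4(a) gives error $1/2-o(1)$ w.h.p. The gap is in equation (13) of [1], which exchanges an expectation with a maximum over the $N$ degrees.*

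## 4. PROOF OF THE UPPER BOUND

By rescaling, we assume $\sigma=1$ in all proofs. Let $\alpha=\delta^2$. In Sections 4.1–4.3, $x\lesssim y$ means
$$x\le(2e^{\beta^2/\ell}/w_{\min})^Cy,$$
where $C$ is absolute and independent of $C_0,c_0$. This absorbs constants and powers of $K$.

By (3), the base is at most $e^{(1/C_0+c_0)\epsilon\beta}$. So for large $C_0$ and small $c_0$, each of the finitely many bounds $x\lesssim\alpha$ below implies $x\le\delta$. Condition (3) and Lemma 1(i) also give
$$\delta\le(w_{\min}/2)^{C_0/16},\quad N^{-\epsilon/8}\le\alpha,\quad\epsilon^2\ell\ge C_0/c_0,\quad\phi\le\tfrac12,\quad2\phi^2(F+Q)\le\beta^2/\ell.$$
Let $r_k(\mathbf v)=\|\mathbf v-\mathbf u_k\|^2+F\sigma_k^2$, the mean squared distance from $\mathbf v$ to a sample of component $k$.

### 4.1. Bounding the Distortion

**Lemma 5** *Outside an event of probability $\lesssim\alpha$, for all $k$ and $i$,*
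$$|n_k/N-w_k|\le N^{-1/4},\qquad r_{z_i}(\mathbf v_i)\le2F+(1+\epsilon/8)Q, \tag{6}$$
$$\mathcal D(\hat{\mathbf V},\mathscr C)\lesssim\alpha^5,\qquad\operatorname{tr}\mathbf\Lambda/d_i\lesssim\alpha^5. \tag{7}$$

**Proof** Chebyshev's inequality and Lemma 1(ii) give (6). In particular $n_k\ge w_{\min}N/2$.

Let $t=2F+(1+\epsilon/4)Q$, and call $i,j$ *close* if $q_{ij}\le t$. Condition on the labels and on one sample $\mathbf v_i$, $i\in\mathscr C_k$, satisfying (6). The $q_{ij}$ with $j\in\mathscr C_k\setminus\{i\}$ are independent, with mean $r_k(\mathbf v_i)$ and variance at most $4r_k(\mathbf v_i)\le4Q^2/\ell$. Each exceeds $t$ with probability at most $256/(\epsilon^2\ell)\le1/8$. By Hoeffding's inequality and a union bound, every $i$ is close to at least three quarters of its cluster, except with probability $\lesssim1/N$. Hence $d_i\ge n_ke^{-\phi t}/2$.

Any $i,i'\in\mathscr C_k$ now have at least $n_k/2$ common close indices. For $\mathbf x\in\mathbb R^N$, put $E_i=\sum_{j:q_{ij}\le t}(x_i-x_j)^2$. Averaging over the common indices gives $(x_i-x_{i'})^2\le4(E_i+E_{i'})/n_k$. Let $\bar x_k$ be the mean of $\mathbf x$ on $\mathscr C_k$. Summing over pairs and clusters,
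$$\sum_k\sum_{i\in\mathscr C_k}(x_i-\bar x_k)^2\le\frac{8e^{\phi t}}{\min_kn_k}\,\mathbf x^T\mathbf L\mathbf x.$$
Apply this to the rows of $\hat{\mathbf V}$. Both quantities in (7) are then $\lesssim e^{\phi t}\operatorname{tr}\mathbf\Lambda/N$.

By (2) with the normalized indicators of $\mathscr C$, we have $\operatorname{tr}\mathbf\Lambda\lesssim N^{-1}\sum_{z_i\ne z_j}a_{ij}$. Given the labels, Lemma 1(iii) bounds the mean of each summand by
$$\exp\Big(-\frac{\phi(2F+(1+\epsilon)Q)}{1+4\phi}\Big)\lesssim e^{-\phi t-3\epsilon\beta/4}=e^{-\phi t}\alpha^6.$$
Markov's inequality with failure probability $\alpha$ yields (7). ∎

### 4.2. Locating Every Projected Point

Let $\mathbf y_i=\sqrt N\hat{\mathbf v}_i$, and let $\bar{\mathbf y}_k$ be the mean of the $\mathbf y_i$ over $\mathscr C_k$.

**Lemma 6** *Outside an event of probability $\lesssim\alpha$, there is an orthogonal matrix $\mathbf R$ such that, for all $k$ and $i$,*
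$$\Big\|\mathbf R\bar{\mathbf y}_k-\frac{\mathbf e_k}{\sqrt{w_k}}\Big\|\lesssim\alpha,\qquad\Big\|\mathbf R\mathbf y_i-\sum_m\pi_m(\mathbf v_i)\frac{\mathbf e_m}{\sqrt{w_m}}\Big\|\lesssim\alpha. \tag{8}$$

**Proof** The square matrix $\mathbf O=\hat{\mathbf V}\bar{\mathbf H}$ associated with $\mathscr C$ has columns $\sqrt{n_k/N}\,\bar{\mathbf y}_k$. The matrix $\mathbf I-\mathbf O\mathbf O^T$ is positive semi-definite with trace $\mathcal D(\hat{\mathbf V},\mathscr C)$. The polar decomposition thus gives an orthogonal $\mathbf R$ with $\|\mathbf R\mathbf O-\mathbf I\|\le\mathcal D(\hat{\mathbf V},\mathscr C)$. Together with Lemma 5, this proves the first bound.

Now condition only on $\mathbf v_i$, and suppose that $r:=\min_kr_k(\mathbf v_i)\le2(F+Q)$, as holds under (6). Let $g=\sum_kw_kg_k(\mathbf v_i)$. By Lemma 1(iii),
$$g\ge w_{\min}e^{-\phi r},\qquad\mathbb Ea_{ij}^8\le e^{-8\phi r/(1+16\phi)}\lesssim g^8.$$
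So the variables $a_{ij}\mathbb 1\{z_j=k\}/g$, whose mean is $\pi_k(\mathbf v_i)$, and the variables $a_{ij}^2/g^2$ have fourth moments $\lesssim1$. Their averages over $j\ne i$ have fourth central moments $\lesssim N^{-2}$. Each average is therefore within $N^{-1/8}$ of its mean, except with probability $\lesssim N^{-3/2}$.

Write $d_{ik}=\sum_{j\in\mathscr C_k\setminus\{i\}}a_{ij}$. A union bound over $i$ and $k$ gives
$$|d_{ik}/d_i-\pi_k(\mathbf v_i)|\lesssim\alpha,\qquad\sum_{j\ne i}a_{ij}^2/d_i^2\lesssim1/N.$$
The eigenvalue equation at index $i$ reads
$$\Big(\mathbf I-\frac{\mathbf\Lambda}{d_i}\Big)\mathbf y_i=\sum_k\frac{d_{ik}}{d_i}\bar{\mathbf y}_k+\sum_{j\ne i}\frac{a_{ij}}{d_i}(\mathbf y_j-\bar{\mathbf y}_{z_j}).$$
By the Cauchy–Schwarz inequality, the last sum has norm $\lesssim\mathcal D(\hat{\mathbf V},\mathscr C)^{1/2}\lesssim\alpha$. Since $\|\bar{\mathbf y}_k\|\lesssim1$ and $\|\mathbf\Lambda\|/d_i\lesssim\alpha$, the second bound follows. ∎

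### 4.3. Proof of Theorem 2

Let $\mathbf c_1,\dots,\mathbf c_K$ be the centers of an optimal clustering, multiplied by $\sqrt N$. The triangle inequality, summed over $\mathscr C_k$, gives
$$n_k\min_b\|\bar{\mathbf y}_k-\mathbf c_b\|^2\le2N\big(\mathcal D(\hat{\mathbf V},\mathscr C)+\mathcal D(\hat{\mathbf V},\mathscr C^{\rm opt})\big)\lesssim N\alpha^2. \tag{9}$$
The points $\mathbf e_k/\sqrt{w_k}$ are at least $2$ apart. We can therefore label the centers so that $\|\mathbf R\mathbf c_k-\mathbf e_k/\sqrt{w_k}\|\lesssim\alpha$ for all $k$. By (8),
$$\Big|\,\|\mathbf y_i-\mathbf c_k\|^2-\sum_m\frac{\pi_m(\mathbf v_i)^2}{w_m}+\frac{2\pi_k(\mathbf v_i)-1}{w_k}\Big|\lesssim\alpha.$$
An optimal clustering assigns every point to a nearest center, so (4) follows.

Suppose that $i\in\mathscr C_k$ is misclassified. Then (4) forces $\pi_k(\mathbf v_i)<2/3$, so $g_m(\mathbf v_i)>w_{\min}g_k(\mathbf v_i)/2$ for some $m\ne k$. By Lemma 1(iii), (6) and Lemma 1(i),
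$$r_m(\mathbf v_i)\le(1+2\phi)\Big(r_k(\mathbf v_i)+\frac1\phi\log\frac2{w_{\min}}\Big)\le r_k(\mathbf v_i)+\eta Q.$$
Under component $k$, the difference $r_m-r_k$ has law $\mathcal N(G_{km},4\sigma_k^2\Delta_{km}^2)$. Since $Q\le G_{km}$, the expected fraction of samples satisfying such an inequality is at most the double sum in (5). Markov's inequality completes the proof. ∎

### 4.4. The Case of Equal Variances

**Proof of Corollary 3** Part (a) is (5) with $\xi=1/\ell$, because $\delta,\eta\to0$ and $\Delta^2\ge2\ell$.

For (b), the Bayes classifier chooses the nearest mean. By passing to subsequences, we may treat two cases separately. If $\Delta^2\ge10\ell$, then $NR_*\to0$ and w.h.p. neither procedure makes an error. Otherwise $Q\le10\ell$, so $\rho:=2\phi/(1+2\phi)\ge c/\sqrt\ell$ and $\delta/\rho\to0$.

Suppose that $\mathbf u_k$ is the mean nearest to $\mathbf v_i$, but $i\in\mathscr C_m^{\rm opt}$ with $m\ne k$. Since $\pi_k(\mathbf v_i)\ge1/K$, (4) gives $\pi_m(\mathbf v_i)\ge(1-\delta/2)\pi_k(\mathbf v_i)$. Hence
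$$0\le\|\mathbf v_i-\mathbf u_m\|^2-\|\mathbf v_i-\mathbf u_k\|^2\le2\delta/\rho.$$
Where $\mathbf u_k$ is nearest, the mixture density is at most the density of component $k$. So a sample falls in this region with probability at most
$$\bar\Phi\Big(\frac{\Delta_{km}}2-\frac{\delta}{\rho\Delta_{km}}\Big)-\bar\Phi\Big(\frac{\Delta_{km}}2\Big)=O(\delta/\rho)\,\bar\Phi\Big(\frac{\Delta_{km}}2\Big).$$
This is $o(R_*)$, because $R_*\ge\bar\Phi(\Delta_{km}/2)/K$. Thus w.h.p. the two procedures disagree on $o(NR_*)$ samples. The number of Bayes errors is $\mathrm{Bin}(N,R_*)$ with $R_*\to0$, and both claims follow. ∎

## 5. PROOF OF THE LOWER BOUND

Constants may now depend on $K$, the weights and $\epsilon$. Put $Q_0=(1-\epsilon)Q$, $Q_1=(1-\epsilon/2)Q$ and
$$P_{kb}=|\mathscr C_k\cap\mathscr C_b^{\rm opt}|/n_k.$$
We call components $k,m$ *confused* on a range of $\phi$ if w.h.p. $\max_b|P_{kb}-P_{mb}|=o(1)$, uniformly over that range and over all optimal clusterings.

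### 5.1. Margins of Optimal Clusterings

The first lemma is deterministic.

**Lemma 7** *For every $b$ and $\theta>0$, there is $\mathbf x\in[0,1]^N$ that differs from the indicator of $\mathscr C_b^{\rm opt}$ in at most $8K\theta N$ entries and satisfies*
$$|x_i-x_j|\le K\theta^{-1}\sqrt{N\ell}\,\|\hat{\mathbf v}_i-\hat{\mathbf v}_j\|\quad\text{for all }i,j.$$

**Proof** A partition with at most $K-1$ cells has distortion at least $1$. So in some cell, some centered coordinate has sum of squares at least $K^{-2}$. Let $\gamma$ be the largest decrease in distortion obtainable by splitting that cell.

If the $j$-th largest value $s_j$ of this coordinate is positive, splitting off the top $j$ points shows that $js_j^2\le\gamma$. The negative values are treated likewise. Summing gives $K^{-2}\le2\gamma(1+\ell)\le4\gamma\ell$.

In particular, $\mathscr C^{\rm opt}$ has no empty cell. Merging two of its cells whose centers are at distance $r$ costs at most $Nr^2/4$, and a subsequent split gains at least $1/(4K^2\ell)$. By optimality, $r\ge r_0:=1/(K\sqrt{N\ell})$.

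Fix $b'\ne b$, and let $r$ be the distance between the two centers. Let $S$ consist of the points of $\mathscr C_{b'}^{\rm opt}$ within $\theta r$ of the bisecting hyperplane. Moving $S$ to $\mathscr C_b^{\rm opt}$, with the centers held fixed, costs at most $2\theta r^2|S|$. Recomputing the center of the enlarged cell then gains at least
$$\frac1N\Big\|\sum_{i\in S}(\hat{\mathbf v}_i-\hat{\mathbf c}_b)\Big\|^2\ge\frac{|S|^2r^2}{4N},$$
since $S$ lies on the far side of the bisector from $\hat{\mathbf c}_b$. Hence $|S|\le8\theta N$. It remains to take
$$x_i=\Big(1-\frac1{\theta r_0}\min_{j\in\mathscr C_b^{\rm opt}}\|\hat{\mathbf v}_i-\hat{\mathbf v}_j\|\Big)_+.\qquad∎$$

### 5.2. Bridges between Components

Let $\nu$ be the law of a labeled sample $(z_i,\mathbf v_i)$.

**Definition 1** *A $(J,t,M,p)$-bridge from $k$ to $m$ consists of laws $\nu_0=\nu(\cdot\mid z=k),\nu_1,\dots,\nu_J=\nu(\cdot\mid z=m)$ and a coupling of each consecutive pair. Each coupling has a density $h$ with respect to $\nu\otimes\nu$. Under the coupling, with probability at least $1-p$, we have $h\le M$ and the two points are at squared distance at most $t$.*

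**Lemma 8** *Given such a bridge, there is a random variable $\mathcal E\ge0$ with $\mathbb E\mathcal E\le CJ(p+\sqrt{M/N})$ such that, for all $\phi>0$ and $\mathbf x\in[0,1]^N$,*
$$\Big|\sum_{i\in\mathscr C_k}\frac{x_i}{w_kN}-\sum_{i\in\mathscr C_m}\frac{x_i}{w_mN}\Big|\le\mathcal E+\frac{2J}N\sqrt{Me^{\phi t}\,\mathbf x^T\mathbf L\mathbf x}.$$

**Proof** Let $f_s=d\nu_s/d\nu$, and consider step $s$. Let $\tilde h$ equal $h$ where the two bounds of Definition 1 hold, and zero elsewhere. Writing $i$ for the $i$-th labeled sample, set $\omega_{ij}=\tilde h(i,j)/(N(N-1))$ for $i\ne j$.

Given sample $i$, the average $N\sum_j\omega_{ij}$ has a mean $\tilde f(i)\le f_{s-1}(i)$ and variance at most $M\tilde f(i)/(N-1)$. Also $1-p\le\mathbb E\tilde f\le1$. Therefore
$$\mathbb E\sum_i\Big|\sum_j\omega_{ij}-\frac{f_{s-1}(i)}N\Big|\le p+\sqrt{\frac M{N-1}}.$$
The same holds for the column sums and $f_s$. The total mass $\Omega=\sum_{i\ne j}\omega_{ij}$ is a U-statistic with mean at most $1$ and variance at most $2M/N$. So $\mathbb E(\Omega-1)_+\le\sqrt{2M/N}$.

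Up to the two marginal errors, $N^{-1}|\sum_i(f_{s-1}(i)-f_s(i))x_i|$ is at most
$$\sum_{i\ne j}\omega_{ij}|x_i-x_j|\le(\Omega-1)_++\Big(\sum_{i\ne j}\omega_{ij}(x_i-x_j)^2\Big)^{1/2}.$$
Now use $\omega_{ij}\le2Me^{\phi t}a_{ij}/N^2$ and sum over $s$. ∎

For a given bridge, define
$$\Gamma_i(\phi):=\frac MNe^{\phi t}d_i=\frac MN\sum_{j\ne i}e^{-\phi(q_{ij}-t)}.$$
This function is convex in $\phi$. It is nonincreasing if $q_{ij}\ge t$ for all $j\ne i$.

By (2), $\operatorname{tr}\mathbf\Lambda$ is at most the sum of any $K$ degrees, and the vector of Lemma 7 satisfies $\mathbf x^T\mathbf L\mathbf x\le K^2\theta^{-2}N\ell\operatorname{tr}\mathbf\Lambda$. Take $\theta=\ell^{-1/4}$. Lemma 8 then shows that $k,m$ are confused on a range of $\phi$ provided that, w.h.p. and uniformly on that range, some bridge satisfies
$$\mathcal E=o(1),\qquad J^2\Gamma_i(\phi)\le\ell^{-2}\ \text{ for at least }K\text{ indices }i. \tag{10}$$

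We find these indices by the following *selection principle*. Suppose that $N\,\mathbb P(\mathbf v_1\in\mathcal O)\to\infty$. Suppose also that a property of sample $i$ has conditional probability $1-o(1)$ given $\mathbf v_i$, uniformly over $\mathbf v_i\in\mathcal O$. Then w.h.p. at least $K$ samples have the property. Indeed, the number of samples in $\mathcal O$ concentrates, and by Markov's inequality only a vanishing fraction of them fail.

### 5.3. Equal Variances and Large Scaling Parameters

Suppose all variances equal $1$. The hypotheses of Theorem 4(a,b) weaken as $\epsilon$ decreases, so we may assume that $\epsilon$ is below a small absolute constant.

Call $\mathbf v$ *remote* if $\|\mathbf v-\mathbf u_k\|^2\ge F+Q_1$ for all $k$. If $\|\mathbf z\|^2\ge F+Q_1$ and $k$ maximizes $\mathbf z^T\mathbf u_k$, then $\mathbf u_k+\mathbf z$ is remote. So a sample is remote with probability at least $w_{\min}\mathbb P(\chi_F^2\ge F+Q_1)$. By Lemma 1(ii), the selection principle applies to remote samples. For remote $\mathbf v_i$, Lemma 1(iii) gives
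$$\mathbb E[e^{-\psi q_{ij}}\mid\mathbf v_i]\le e^{-\Psi(\psi)},\qquad\Psi(\psi):=\frac F2\log(1+2\psi)+\frac{\psi(F+Q_1)}{1+2\psi}. \tag{11}$$

**Lemma 9** *If the variances are equal and $\Delta_{km}^2\le Q_0$, then $k,m$ are confused on $\beta\ge\sqrt\ell$.*

**Proof** *Step 1: Gaussian bridges.* Take $\rho\in(0,1)$, an even $J$, and points $\mathbf p_0=\mathbf u_k,\mathbf p_1,\dots,\mathbf p_J=\mathbf u_m$ on the segment between the two means. Give $\mathbf p_s$ the label of a nearest endpoint, with label $k$ at $s=0$ and $m$ at $s=J$. Let $\boldsymbol\mu_s$ be its offset from that endpoint.

For independent standard Gaussian vectors $Z,W$, put $Z'=\rho Z+\sqrt{1-\rho}\,W$. Let $\nu_s$ be the law of the labeled point $\mathbf p_s+Z$ for even $s$, and of $\mathbf p_s+Z'$ for odd $s$. Couple consecutive laws through $(Z,Z')$. If $\boldsymbol\mu,\boldsymbol\mu'$ are the even and odd offsets of a step, and $w,w'$ are the weights of their labels, then
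$$\log h=-\log(ww')-\frac F2\log(1-\rho)+\frac{\|\boldsymbol\mu+Z\|^2-\|Z\|^2+\|\boldsymbol\mu'+Z'\|^2-\|W\|^2}2.$$
This has mean
$$-\log(ww')+\frac{\|\boldsymbol\mu\|^2+\|\boldsymbol\mu'\|^2}2+\frac F2\big(\rho^2-\rho-\log(1-\rho)\big). \tag{12}$$
Its variance is $O(\rho^2F+\|\boldsymbol\mu\|^2+\|\boldsymbol\mu'\|^2)$ and its quadratic part has norm $O(\rho)$, with absolute constants. Also $Z'-Z\sim\mathcal N(\mathbf 0,(1-\rho)(2-\rho)\mathbf I)$.

*Step 2: the points for $\rho\le1-\epsilon$.* We can arrange that $J=O(1)$ and
$$\|\mathbf p_s-\mathbf p_{s-1}\|\le(1-\rho)\Delta_{km},\qquad\|\boldsymbol\mu_{s-1}\|^2+\|\boldsymbol\mu_s\|^2\le\rho^2\Delta_{km}^2.$$
For $\rho\le1/2$, use one intermediate point, at distance $\rho\Delta_{km}$ from $\mathbf u_m$. For $\rho>1/2$, use $n=\lceil1/(1-\rho)\rceil$ equal steps, and repeat $\mathbf u_m$ if $n$ is odd. For $n=3$, $n=4$ and $n\ge5$, the sum of squared offsets is at most $2/9$, $5/16$ and $1/2$ times $\Delta_{km}^2$, while $\rho^2$ exceeds $1/4$, $4/9$ and $9/16$, respectively.

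Define
$$H(\rho)=\frac{\rho^2Q_0}2+\frac F2\big(\rho^2-\rho-\log(1-\rho)\big),\qquad T(\rho)=(1-\rho)^2Q_0+(1-\rho)(2-\rho)F.$$
The squared length of a step has mean at most $T(\rho)$ and variance $O(F+Q)$. Lemma 1(i,iv) with $x=c\ell$ therefore gives a bridge with
$$M=w_{\min}^{-2}e^{H(\rho)+\rho\epsilon Q/32},\qquad t=T(\rho)+(1-\rho)\epsilon Q/16,\qquad p=O(N^{-c}),$$
uniformly in $\rho\le1-\epsilon$.

Associate with $\rho$ the value $\psi=\rho/(2(1-\rho))$. Substitution gives the identity
$$H(\rho)+\psi T(\rho)=\Psi(\psi)-\rho\epsilon Q/4.$$
Moreover, $\Psi'(\psi)\ge T(\rho)\ge t-Q$ and $|\Psi''|=O(Q^2)$. By (11), every remote $\mathbf v_i$ satisfies
$$\mathbb E[\Gamma_i(\phi)\mid\mathbf v_i]\le Ce^{-3\rho\epsilon Q/16}\quad\text{for }\psi\le\phi\le\psi+1/Q. \tag{13}$$

*Step 3: a finite range of $\phi$.* The function $H$ is increasing. Let $\rho_*$ be the largest $\rho\le1-\epsilon$ with $H(\rho)+\rho\epsilon Q/16\le\ell$, and let $\psi_*$ be the associated value. We claim that
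$$\ell\le\rho_*Q\le4\ell.$$
The upper bound follows from $H(\rho)\ge\rho^2(F+Q)/4\ge(\rho Q)^2/(16\ell)$. The lower bound is clear if $\rho_*\ge1/2$. Otherwise the defining inequality is an equality, and we use $H(\rho_*)\le\rho_*^2(F+Q)\le(\rho_*Q)^2/(2\ell)$.

Consequently $M=O(N^{1-\epsilon/32})$ for all $\rho\le\rho_*$. Choose a grid of $O(\ell)$ values $\psi$ in $[\sqrt\ell/Q,\psi_*]$, containing both endpoints and with spacing at most $1/Q$. The variables $\mathcal E$ of the corresponding bridges have total expectation $o(1)$.

On the grid, $\rho Q\ge\sqrt\ell$. Apply Markov's inequality to (13) at both ends of each interval, and use convexity. With conditional probability $1-O(\ell e^{-\epsilon\sqrt\ell/16})$, a remote sample satisfies
$$\Gamma_i(\phi)\le e^{-\rho\epsilon Q/8}\quad\text{on }[\psi,\psi+1/Q],\text{ for every grid point }\psi. \tag{14}$$
By the selection principle, (10) holds for $\sqrt\ell/Q\le\phi\le\psi_*$.

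*Step 4: $\phi\ge\psi_*$ when $\rho_*<1-\epsilon$.* The bridge at $\rho_*$ then has $M\ge Ne^{-\rho_*\epsilon Q/32}$. So (14) gives $\sum_{j\ne i}e^{-\psi_*(q_{ij}-t)}<1$, and every $q_{ij}$ exceeds $t$. Hence $\Gamma_i$ is decreasing, and (10) holds for all $\phi\ge\psi_*$.

*Step 5: $\phi\ge\psi_*$ when $\rho_*=1-\epsilon$.* Now
$$\ell\ge H(1-\epsilon)\ge(1-\epsilon)^3\ell+\tfrac F2\big(\log(1/\epsilon)-\epsilon\big),$$
so $F\le\epsilon\ell$. From (1) and $\log(1+x)\le\sqrt x$, we get $Q\le2\ell/(1-\sqrt\epsilon)$.

Put $\kappa=N^{-\sqrt\epsilon/F}$, so that $N^{-\sqrt\epsilon}\le\kappa\le e^{-1/\sqrt\epsilon}\le\epsilon$. Use Step 1 with $\rho=1-\kappa^2$ and $J=2\lceil1/\kappa\rceil\le4N^{\sqrt\epsilon}$ equal steps. Each has length at most $\kappa\sqrt\ell$. The mean (12) is at most $Q/4+\sqrt\epsilon\,\ell+O(1)$.

Apply Lemma 1(iv) with $x=2\sqrt\epsilon\,\ell$. Except with probability $p=O(N^{-2\sqrt\epsilon})$,
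$$\|Z'-Z\|^2\le\kappa^2\ell,\qquad\log h\le(\tfrac12+C\epsilon^{1/4})\ell+O(1),$$
where $C$ is absolute. We obtain a bridge with $t=4\kappa^2\ell$, $M=N^{2/3}$ and $\mathbb E\mathcal E=o(1)$.

Define $\psi'\ge\psi_*$ by $1+2\psi'=1/\kappa$. Then
$$\psi_*t\le\psi't\le2\epsilon\ell,\qquad\Psi(\psi_*)\ge(1-2\epsilon)\ell,\qquad\Psi(\psi')\ge(1-2\epsilon+\sqrt\epsilon/2)\ell.$$
For a remote sample, the sum $\sum_{j\ne i}e^{-\psi(q_{ij}-t)}$ thus has conditional mean at most $N^{4\epsilon-\sqrt\epsilon/2}=o(1)$ at $\psi=\psi'$, and at most $N^{4\epsilon}$ at $\psi=\psi_*$. With conditional probability $1-o(1)$, every $q_{ij}$ exceeds $t$ and the sum at $\psi_*$ is at most $N^{5\epsilon}$. For all $\phi\ge\psi_*$ we then have
$$J^2\Gamma_i(\phi)\le16N^{2\sqrt\epsilon+5\epsilon-1/3}\le\ell^{-2}.$$
The selection principle gives (10). ∎

### 5.4. Equal Variances and Small Scaling Parameters

For small $\phi$ the degrees may be nearly equal, so we use the eigenvalue equation instead of (10).

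**Lemma 10** *If the variances are equal and $\Delta_{km}^2\le Q_0$ for all $k,m$, then all pairs are confused on $0<\beta\le\sqrt\ell$.*

**Proof** Let $t=2F+(1-3\epsilon/4)Q$, and call a pair *long* if $q_{ij}>t-\epsilon Q/8$. Given the labels, $q_{ij}$ has mean in $[2F,t-\epsilon Q/4]$ and variance $O(F+Q)$. Given a remote $\mathbf v_i$, it stochastically dominates a noncentral $\chi_F^2$ variable with mean $t+\epsilon Q/4$.

By Lemma 1(i,iv), Markov's inequality and the selection principle, there is $c_1>0$ such that w.h.p. the following hold. None of them involves $\phi$.

1. $|q_{ij}-t|\le CQ$ for all $i\ne j$.
2. The set $S$ of indices lying in at most $N^{1-c_1}$ long pairs satisfies $|S^c|\le N^{1-c_1}$.
3. There are $K$ indices $i$ with $q_{ij}\ge t+\epsilon Q/8$ for all but $N^{1-c_1}$ values of $j$.

Let $\tilde{\mathbf L}$ be the Laplacian with signed weights $\tilde a_{ij}=(e^{\phi(t-q_{ij})}-1)/\beta$. Then
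$$\mathbf L=e^{-\phi t}\big(N\mathbf I-\mathbf e\mathbf e^T+\beta\tilde{\mathbf L}\big).$$
Uniformly in $\beta\le\sqrt\ell$, we have $|\tilde a_{ij}|\le Ce^{C\sqrt\ell}=N^{o(1)}$. Pairs that are not long have $\tilde a_{ij}\ge\epsilon/8$. Pairs with $q_{ij}\ge t+\epsilon Q/8$ have $\tilde a_{ij}\le-c/\sqrt\ell$.

On the $K$ indices of item 3, $\tilde{\mathbf L}$ has diagonal entries at most $-cN/\sqrt\ell$ and off-diagonal entries of size at most $N^{o(1)}$. It is therefore negative definite on a $(K-1)$-dimensional subspace of $\mathbf e^\perp$. So every nonconstant row $\mathbf f$ of $\hat{\mathbf V}$ is an eigenvector of $\tilde{\mathbf L}$ with negative eigenvalue.

Write $\mathbf f=\mathbf f_S+\mathbf f_{S^c}$ according to the support. Since $\mathbf f_S^T\tilde{\mathbf L}\mathbf f\le0$,
$$\mathbf f_S^T\tilde{\mathbf L}\mathbf f_S\le|\mathbf f_S^T\tilde{\mathbf L}\mathbf f_{S^c}|\le N^{1-c_1/2+o(1)}.$$
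On the other hand, separating out the long pairs gives
$$\mathbf f_S^T\tilde{\mathbf L}\mathbf f_S\ge\frac\epsilon8\big(N\|\mathbf f_S\|^2-(\mathbf e^T\mathbf f_S)^2\big)-N^{1-c_1+o(1)}.$$
Here $(\mathbf e^T\mathbf f_S)^2=(\mathbf e^T\mathbf f_{S^c})^2\le N^{1-c_1}$. Thus $\|\mathbf f_S\|^2\le N^{-c_1/2+o(1)}$.

It follows that the vector of Lemma 7, with $\theta=\ell^{-1/4}$, satisfies $N^{-2}\sum_{i,j\in S}(x_i-x_j)^2=o(1)$. Its averages over any two target clusters therefore differ by $o(1)$. ∎

### 5.5. Unequal Variances

**Lemma 11** *Under the hypotheses of Theorem 4(c), a pair attaining the minimum $G$ is confused on $\sqrt\ell\le\beta\le\epsilon\ell/16$.*

**Proof** Couple the two components independently. The squared distance has mean $2F+G$ and variance $O(F+Q)$. This is a bridge with $J=1$, $M=w_{\min}^{-2}$, $t=2F+G+\epsilon Q/4$ and $p=o(1)$.

Let $r=t+\epsilon Q/4\le2F+Q$ and $\mathcal O=\{\mathbf v:\min_kr_k(\mathbf v)\ge r\}$. For $\mathbf v_i\in\mathcal O$, Lemma 1(i,iii) gives
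$$\mathbb E[\Gamma_i(\phi)\mid\mathbf v_i]\le Me^{\phi t-\phi r/(1+2\phi)}\le Me^{-\epsilon\beta/4+2\beta^2/\ell}\le Me^{-\epsilon\beta/8}.$$
Markov's inequality at the two ends of the range, convexity and the selection principle yield (10), provided that $N\,\mathbb P(\mathbf v_1\in\mathcal O)\to\infty$.

To check this, take $k_0$ with $\sigma_{k_0}=1$ and write $\mathbf v=\mathbf u_{k_0}+Z$. Let $\Pi$ project onto the span of the differences of the means. Its rank is at most $K-1$, and its kernel has dimension at least $F-K+1\ge F/K$. Hence the event $\|\Pi Z\|\le\|Z\|/(32\sqrt F)$ has probability at least $c$. It is independent of $\|Z\|$. By Lemma 1(ii), it suffices to show that this event and $F+Q_1\le\|Z\|^2\le F+Q$ together imply $\mathbf v\in\mathcal O$.

First, $r_{k_0}(\mathbf v)\ge2F+Q_1\ge r$. If $\Delta_{k_0k}>4\sqrt{F+Q}$, then $r_k(\mathbf v)\ge9(F+Q)\ge r$. For the remaining $k\ne k_0$, we use $\Delta_{k_0k}^2+F\sigma_k^2\ge F+G$ to obtain
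$$r_k(\mathbf v)\ge2F+G+Q_1-\frac{F+Q}{4\sqrt F}\ge2F+G+Q_1-\frac Q2\ge r.\qquad∎$$

### 5.6. Proof of Theorem 4

Under a relabeling $\tau$, the correctly classified fraction is w.h.p. $\sum_kw_kP_{k\tau(k)}+o(1)$. If $k,m$ are confused, then $P_{k\tau(k)}+P_{m\tau(m)}\le1+o(1)$, so the error is at least $\min\{w_k,w_m\}-o(1)$. Lemmas 9 and 11 thus give (b) and (c).

In case (a), Lemmas 9 and 10 show that all pairs are confused on $\phi>0$. Then $\sum_kP_{k\tau(k)}\le1+o(1)$, and the correctly classified fraction is at most $w_{\max}+o(1)$. ∎

## 6. EXTENSIONS

Theorem 2 does not need an exact k-means solution. By (7), inequality (9) still holds for any clustering whose distortion is within a factor $1/\delta$ of the optimum. So (4) and (5) hold for such a clustering after each point is reassigned once to its nearest center.

The proof of Theorem 2 uses $Q$ only through $Q^2\ge2\ell(F+Q)$ and the upper tail bound of Lemma 1(ii). Both persist when $Q$ is replaced by a larger number. For well-separated mixtures, the theorem therefore covers scaling parameters down to order $\log(2/w_{\min})/G$.

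Two cases of the lower bound remain open. For $K\ge3$ with only some pairs below the threshold, we have not treated $\beta<\sqrt\ell$. For unequal variances, we have proved sharpness only for $F\ge K$ and for the range of $\beta$ in Theorem 4(c).
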